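\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\N}{\mathcal N}
\newcommand{\Risk}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\avg}{avg}

\title[The width required for simplex symmetry]{On the width required for simplex symmetry two layers before the output of a neural network classifier}
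\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a toy model of E and Wojtowytsch, an optimal classifier sends $k$ classes to the vertices of a regular simplex in the penultimate layer as soon as that layer has $k-1$ neurons. We ask how far this extends to networks with sigmoidal activation, all of whose layers minimize cross-entropy with vanishing weight decay. The answer depends on the width $n$ of the layer \emph{before} the penultimate one, and the critical width is of order $\sqrt k$.

If $n\geq 5\sqrt k$, the simplex emerges on every finite data set as the penultimate layer becomes wide. If $n<\sqrt{k-2}-1$, it emerges on none, although $n=2$ suffices to approximate it. For $k^\eps\leq n\ll\sqrt k$, the optimal features have stable rank $O(n^2)$ instead of $k-1$. The lower bounds rest on Forster's sign-rank inequality and on an extension of it to unsaturated neurons. The matching construction also shows that the Sylvester--Hadamard matrix of order $k=4^j$ has sign-rank at most $2\sqrt k-1$.
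\end{abstract}

\maketitle

\section{Introduction}

Write a classifier for classes $C_1,\dots,C_k\subset\R^d$ as $h=Af+b$, where $f:\R^d\to\R^m$ is the output of the penultimate layer. The experiments of \cite{PHD} indicate that long training leads approximately to the following state, known as neural collapse.
\begin{itemize}
\item On each class $C_i$, the map $f$ takes only one value $y_i$.
\item The values $y_1,\dots,y_k$ form a regular simplex.
\item Up to a common factor, the rows of $A$ are the vectors $y_i-\frac1k\sum_jy_j$.
\end{itemize}

E and Wojtowytsch \cite[Corollary 4.2]{EW} proved that this state is optimal if $f$ is an arbitrary map into a Euclidean ball and $A$ is a contraction. Their only condition on the architecture is $m\geq k-1$. Examples with shallow networks led them to expect that the data must already be well arranged two layers before the output. They also suggested that activation functions with finite limits at $\pm\infty$ may favor collapse, and they questioned whether a Euclidean ball is the right constraint on $f$.

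To examine these points, we keep one more layer of the network and consider
\begin{equation}\label{eq model}
h(x)=A\,f(x)+b,\qquad f(x)=\sigma\big(W g(x)+\beta\big)\in\R^m,\qquad g(x)\in\R^n.
\end{equation}
Here $\sigma$ is a sigmoidal function such as $\tanh$, and $g$ is a network which can interpolate on the data. We study global minimizers of cross-entropy with weight decay on all layers, in the limit of vanishing weight decay. Our findings hold for every finite data set and all class weights.

\begin{enumerate}
\item If $n\geq5\sqrt k$, all three properties of neural collapse hold in the limit $m\to\infty$, and they hold exactly along an arithmetic progression of widths $m$ (Theorem \ref{thm wide}). If $k$ is a power of four, $n=2\sqrt k-1$ and $m=k-1$ suffice. For large $k$, the layer $g$ may thus be far too narrow to contain a simplex itself.

\item If $n<\sqrt{k-2}-1$, the optimal features stay away from a regular simplex as $m\to\infty$ (Theorem \ref{thm narrow}). The network can approximate a regular simplex whenever $n\geq 2$ and $m\geq k$, so the obstruction lies in the cost of the last layer.

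\item The failure grows polynomially below the threshold. For $k^\eps\leq n\ll\sqrt k$ and every $m\geq2k$, a single direction carries a fraction of order at least $n^{-2}$ of the variance between the classes (Corollary \ref{cor stable rank}). In a regular simplex this fraction is $1/(k-1)$. The underlying inequality between margin and symmetry holds for all classifiers of the form \eqref{eq model}, however they were trained (Theorem \ref{thm tradeoff}).

\item For exact symmetry, some arithmetic condition on $m$ is needed even if $n$ is large (Lemma \ref{lemma arithmetic}).
\end{enumerate}

Models with freely chosen features \cite{EW,MPP,LS} do not contain the parameter $n$, and neither do their extensions to $m<k-1$ \cite{Jiang,Alcala}. Among results for complete networks, the closest to (1) are \cite{JSWM}, where the network ends in several linear layers, and \cite{SLM}, where minimizers of normalized residual networks approach collapse as the depth tends to infinity. Three hidden layers suffice here. Among negative results, \cite{HL} shows that shallow ReLU networks may be unable to express collapse if the input dimension is small compared to the sample size. In \cite{SML,GKT}, the simplex is suboptimal because stacks of ReLU or linear layers favor low rank, even when all layers are wide. We know of no earlier threshold of order $\sqrt k$ for neural collapse.

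The square root comes from Forster's theorem \cite{Forster} on the rank of matrices with a given sign pattern. Sherstov \cite{Sherstov} used this circle of ideas to show that there are only $O(n^2)$ nearly uncorrelated half-spaces in $\R^n$. We add two ingredients. The first is a version of Forster's inequality which tolerates small entries (Lemma \ref{lemma robust}). The second is an example in which his inequality is sharp up to a factor of two (Corollary \ref{cor Hadamard}).

Several questions remain. We do not determine the constant in front of $\sqrt k$, and we do not study whether gradient descent finds the minimizers. Our construction uses very large inner weights, so the threshold may be higher at practical values of the weight decay. Unbounded activations such as ReLU are not covered.

Section \ref{section preliminaries} reduces the training problem to a margin problem for $k$ points. Sections \ref{section wide} and \ref{section narrow} treat the two sides of the threshold, and Section \ref{section caveats} contains two complementary observations. The longer proofs are collected in the appendix.

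\subsection{Notation}
Throughout, $k\geq3$ and $m\geq k-1$. The index $\nu$ runs over the $m$ neurons of the penultimate layer. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $G^+$ for the pseudo-inverse of $G$. We set $\one=(1,\dots,1)\in\R^k$ and $\Pi=I-\frac1k\one\one^T$. A vector $\phi\in\{\pm1\}^k$ is \emph{balanced} if $|\phi\cdot\one|\leq1$. In that case $|\Pi\phi|^2=\kappa$, where
\[
\kappa=k\quad\text{for even }k,\qquad \kappa=k-\tfrac1k\quad\text{for odd }k.
\]

\section{Preliminaries}\label{section preliminaries}

\subsection{Set-up}
We make three assumptions.
\begin{enumerate}
\item The data distribution $\P$ has finite support $\X\subset\R^d$, which is partitioned into non-empty classes $C_1,\dots,C_k$.
\item The activation $\sigma:\R\to\R$ is continuous and non-decreasing, with limits $\pm1$ at $\pm\infty$.
\item The inner network $g=g_\theta$ depends continuously on a finite-dimensional parameter vector $\theta$. There is an open ball $B\subset\R^n$ such that every map $\X\to B$ is the restriction of some $g_\theta$.
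\end{enumerate}
A network with one hidden layer of $|\X|$ neurons and continuous non-polynomial activation interpolates arbitrary values on $\X$ \cite[Theorem 5.1]{Pinkus}. The third assumption therefore holds if $h$ is a fully connected network with activation $\sigma$ and hidden layers of widths $|\X|$, $n$ and $m$.

For $\lambda>0$ we minimize
\[
\Risk_\lambda=\sum_{i=1}^k\int_{C_i}\log\Big(\sum_{j=1}^ke^{h_j(x)-h_i(x)}\Big)\,\P(\mathrm dx)+\lambda\big(\|A\|_F^2+\|W\|_F^2+|\beta|^2+|\theta|^2\big).
\]
The output bias is not penalized, and we normalize it by $b\cdot\one=0$. A \emph{limiting classifier} is a cluster point $(f,A,b)$, as $\lambda\to0$, of
\begin{equation}\label{eq rescaled}
\Big(f_\lambda|_\X,\ \frac{A_\lambda}{\log(1/\lambda)},\ \frac{b_\lambda}{\log(1/\lambda)}\Big),
\end{equation}
where the subscript refers to any global minimizer of $\Risk_\lambda$.

A \emph{selection} is a choice of one point $x_i$ from each class. It determines the $m\times k$ matrix $Y$ with columns $y_i=f(x_i)$. For any $m\times k$ matrix $Y$ whose columns are not all equal, we set
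\[
U=Y\Pi,\qquad G=U^TU,\qquad \sr(U)=\frac{\|U\|_F^2}{\|U\|^2}=\frac{\tr G}{\|G\|}.
\]
The \emph{stable rank} $\sr(U)$ is at most $k-1$. Equality holds precisely if $G$ is a multiple of $\Pi$, that is, if the $y_i$ form a regular simplex. Neural collapse thus requires $\sr(U)=k-1$ for every selection.

\subsection{Reduction to a margin problem}
Let $\Y_{n,m}\subseteq[-1,1]^{m\times k}$ be the closure of the set of matrices
\begin{equation}\label{eq features}
Y_{\nu i}=\sigma(w_\nu\cdot v_i+\beta_\nu),\qquad v_i,w_\nu\in\R^n,\quad\beta_\nu\in\R.
\end{equation}
We call $(Y,A,b)$ \emph{admissible} if $Y\in\Y_{n,m}$ and
\begin{equation}\label{eq margin}
D_{ji}:=(Ay_i+b)_i-(Ay_i+b)_j-1\geq0\qquad\text{for all }j\neq i.
\end{equation}
We also put $D_{ii}=0$. Let $E_{n,m}$ be the infimum of $\|A\|_F^2$ over admissible triples. A triple which attains it is \emph{optimal}.

\begin{lemma}\label{lemma limit}
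The functional $\Risk_\lambda$ has minimizers, and \eqref{eq rescaled} stays bounded as $\lambda\to0$. For every limiting classifier and every selection, $(Y,A,b)$ is optimal.
\end{lemma}

This is a variant of the familiar passage from weak regularization to maximal margin \cite{RZH,WLLM}. Since $\sigma$ is bounded, only the last layer has to grow like $\log(1/\lambda)$, and the other layers contribute to the penalty at lower order.

\subsection{Bounds on the optimal cost}

\begin{lemma}\label{lemma basic}
\begin{enumerate}
\item Every $\phi\in[-1,1]^k$ satisfies
\[
|\Pi\phi|^2+\Big(1-\frac1k\Big)\sum_i(1-\phi_i^2)\leq\kappa.
\]
In particular, $|\Pi\phi|^2=\kappa$ only for balanced sign vectors.
\item Admissible triples satisfy $\Pi AU=\Pi-\Pi D\Pi$ and $\tr(AU)=k-1+\frac1k\sum_{i,j}D_{ji}$. Hence $\|A\|_F\|U\|_F\geq k-1$.
\item If $Y\in\Y_{n,m}$ and $\rank G=k-1$, then $E_{n,m}\leq\tr G^+$.
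\end{enumerate}
\end{lemma}

The first two parts give $E_{n,m}\geq(k-1)^2/(m\kappa)$, which is the counting argument behind Plotkin's bound for binary codes \cite{Plotkin}.

For upper bounds, fix points $v=(v_1,\dots,v_k)$ in $\R^n$, and let $\N(v)\subseteq[-1,1]^k$ be the closure of the set of vectors $(\sigma(w\cdot v_i+\beta))_{i\leq k}$. It contains $(\sign(w\cdot v_i+\beta))_{i\leq k}$ whenever none of the arguments vanishes. A matrix whose $m$ rows lie in $\N(v)$ belongs to $\Y_{n,m}$. The next lemma is an instance of volume sampling, see e.g.\ \cite{AB}.

\begin{lemma}\label{lemma sampling}
Let $\phi$ be a random element of $\N(v)$ such that $\Gamma=\E[\Pi\phi\phi^T\Pi]$ has rank $k-1$. Then
\[
E_{n,m}\leq\frac{\tr\Gamma^+}{m-k+2}.
\]
\end{lemma}

For example, take $k$ points on a line and cut at a random one of the $k-1$ gaps. This shows that
\begin{equation}\label{eq crude}
E_{n,m}\leq C(k)/m\qquad\text{for all }n\geq1.
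\end{equation}

\section{Optimal geometry: above the critical width}\label{section wide}

\subsection{Orthogonal sign patterns in low dimension}
The following arrangement consists of $q$ groups of $p$ points. One hyperplane can impose any of $p$ prescribed patterns on all groups, with an independent choice of sign for each group.

\begin{lemma}\label{lemma arrangement}
Let $H=(H_{ji})_{0\leq j,i<p}$ have entries $\pm1$, and let $q\geq1$. There are points $v_{a,i}\in\R^{p+q-1}$, $0\leq a<q$, $0\leq i<p$, with the following property. For every $j$ and all $t_0,\dots,t_{q-1}\in\{\pm1\}$, some $w$ satisfies
\[
\sign(w\cdot v_{a,i})=t_aH_{ji}\qquad\text{for all }a,i.
\]
\end{lemma}

\begin{proof}
Extend $t$ and $H$ by zero outside their index ranges. For $0\leq l\leq p+q-2$, set
\[
(v_{a,i})_l=H_{l-a,i}\,4^{2la-l^2},\qquad w_l=t_{l-j}\,4^{2lj}.
\]
Completing the square gives
\[
w\cdot v_{a,i}=4^{(a+j)^2}\sum_lt_{l-j}\,H_{l-a,i}\,4^{-(l-a-j)^2}.
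\]
The term $l=a+j$ of the sum equals $t_aH_{ji}$. The absolute values of the others add up to at most $2\sum_{s\geq1}4^{-s}<1$.
\end{proof}

Making one term dominate by a concave choice of exponents is a classical device, used for instance in Viro's patchworking \cite{Viro}.

For $p$ a power of two, let $H_p$ be the Sylvester--Hadamard matrix, i.e.\ the tensor power of $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ of order $p$. Its rows are orthogonal, as are its columns, and the row with index $0$ consists of ones. Since $H_{p^2}=H_p\otimes H_p$, we may take $q=p$ and let $t$ run through the rows of $H_p$ to obtain the following.

\begin{corollary}\label{cor Hadamard}
If $k$ is a power of four, then $H_k$ is the sign pattern of a matrix of rank at most $2\sqrt k-1$.
\end{corollary}

\begin{remark}
By Proposition \ref{prop Forster} below, the rank cannot be less than $\sqrt k$. The best earlier upper bound known to us is $k^{\log_43}\approx k^{0.79}$, which follows from the case $k=4$ by tensor products. We do not know whether Corollary \ref{cor Hadamard} has been observed before.
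\end{remark}

\subsection{Simplex configuration}
For general $k$, we give $O(\sqrt k)$ classes a coordinate of their own and use them to balance the patterns.

\begin{lemma}\label{lemma design}
Let $n\geq5\sqrt k$. There are points $v_1,\dots,v_k\in\R^n$ and a random balanced sign vector $\phi\in\N(v)$, with rational probabilities, such that $\E[\Pi\phi\phi^T\Pi]=\frac\kappa{k-1}\Pi$. If $k$ is a power of four, then $n\geq2\sqrt k-1$ suffices and $\phi$ can be taken uniform on $k-1$ vectors.
\end{lemma}

This random vector saturates the Plotkin bound, which then forces the geometry of all minimizers.

\begin{theorem}\label{thm wide}
Let $n\geq5\sqrt k$, $c=\frac{m\kappa}{k-1}$ and $\delta=\frac{k-2}{m-k+2}$. For every limiting classifier, every selection and all $x,x'$ in a common class,
\begin{equation}\label{eq collapse}
|f(x)-f(x')|\leq2\sqrt{ck\delta},\qquad\|G-c\Pi\|_F\leq c\,\big(k\sqrt\delta+k^2\delta\big),\qquad\|cA-U^T\|_F\leq\sqrt{ck\delta}.
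\end{equation}
There is an integer $m_0=m_0(k)$ such that \eqref{eq collapse} holds with $\delta=0$ whenever $m_0$ divides $m$. If $k$ is a power of four, all of this is true for $n\geq2\sqrt k-1$, with $m_0=k-1$.
\end{theorem}

The simplex with Gram matrix $c\Pi$ has side length $\sqrt{2c}$. Thus \eqref{eq collapse} expresses the three properties of neural collapse with relative error $O(m^{-1/2})$ for fixed $k$.

\section{Optimal geometry: below the critical width}\label{section narrow}

\subsection{Loss of symmetry}
We use the following published result.

\begin{proposition}[Forster \cite{Forster}]\label{prop Forster}
If $M\in\R^{m\times k}$ has no zero entries and $S_{\nu i}=\sign M_{\nu i}$, then $\rank M\geq\sqrt{mk}/\|S\|$.
\end{proposition}

\begin{theorem}\label{thm narrow}
Let $n<\sqrt{k-2}-1$. There are $\eps_0>0$ and $m_1$, depending only on $k$ and $\sigma$, such that every limiting classifier with $m\geq m_1$ satisfies $\sr(U)\leq k-1-\eps_0$ for every selection.
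\end{theorem}

The idea is that a regular simplex favors no direction. Adding any balanced cut therefore lowers the cost, unless almost all neurons are already close to balanced cuts. In that case $Y$ is close to a sign matrix with nearly orthogonal columns, and Proposition \ref{prop Forster} applies.

\subsection{Stable rank}
Far from a simplex, we do not know that optimal neurons saturate. The extension of Proposition \ref{prop Forster} to real entries in \cite{FKLMSS} is proportional to the smallest modulus of an entry, so it gives nothing if a single entry of $U$ vanishes. The next inequality has no such restriction.

\begin{lemma}\label{lemma robust}
Let $M,K\in\R^{m\times k}$ and $\Omega=\{(\nu,i):|M_{\nu i}|\geq1\}$. Assume that $K_{\nu i}M_{\nu i}\geq0$ everywhere and that $|K_{\nu i}|\geq1$ on $\Omega$. Then
\[
\frac{|\Omega|}{mk}\leq6\,\rank(M)\,\frac{\|K\|}{\sqrt{mk}}.
\]
\end{lemma}

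Forster's proof puts one factor of $M$ in isotropic position on the unit sphere. We follow his outline, but map both factors into the open unit ball and arrange that their second moments agree. This retains information on the size of the entries.

\begin{theorem}\label{thm tradeoff}
For all $n$ and $m$, every admissible triple satisfies
\[
\sr(U)\leq\frac{192^2\,(n+1)^2}{\gamma^3},\qquad\text{where}\quad\gamma:=\frac{\|U\|_F^2}{mk}\geq\frac{(k-1)^2}{mk\,\|A\|_F^2}.
\]
\end{theorem}

A regular simplex therefore costs $\|A\|_F^2\gtrsim\frac km\,(k/n^2)^{1/3}$. Since optimality is not assumed, the theorem also applies to shallow networks, where $n=d$, and to networks with a fixed inner map $g$. If $g$ is trained, random hyperplanes provide a cheaper competitor.

\begin{lemma}\label{lemma competitor}
Let $16\log k\leq n\leq k$, $m\geq2k$ and $L=\frac{\log k}{\log(n/\log k)}$. Then $E_{n,m}\leq C\sqrt L\,\frac km$ for a universal constant $C$.
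\end{lemma}

Together with Lemma \ref{lemma limit} and Theorem \ref{thm tradeoff}, this yields our quantitative lower bound on the asymmetry.

\begin{corollary}\label{cor stable rank}
Under the assumptions of Lemma \ref{lemma competitor}, every limiting classifier and every selection satisfy
\[
\sr(U)\leq C\,L^{3/2}\,n^2
\]
with a universal constant $C$. In particular, $\sr(U)\leq C_\eps n^2$ if also $n\geq k^\eps$.
\end{corollary}

\begin{remark}
The exponent of $n$ cannot be lowered, because Theorem \ref{thm wide} gives $\sr(U)=k-1$ for $n=\lceil5\sqrt k\rceil$ and suitable $m$. The corollary concerns the spectrum of $G$. It does not exclude that the individual distances $|y_i-y_j|$ agree up to a factor $1+o(1)$ as $k\to\infty$.
\end{remark}

\section{Caveats: expressivity and the width of the penultimate layer}\label{section caveats}

\subsection{Regular simplices from planar features}
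Let $v_1,\dots,v_k$ be the corners of a convex polygon in $\R^2$. A line can cut off any one corner, so $2e_i-\one\in\N(v)$ for all $i$. For $m\geq k$, use each of these rows $\lfloor m/k\rfloor$ times and fill up with constant rows. Then $G=4\lfloor m/k\rfloor\,\Pi$.

Hence $\Y_{n,m}$ contains a regular simplex for every $n\geq2$, and Theorem \ref{thm narrow} cannot be explained by a lack of expressivity. By Lemma \ref{lemma basic}, this particular simplex requires $\|A\|_F^2\geq\frac{k(k-1)}{4m}$.

\subsection{Exact symmetry}
The divisibility condition in Theorem \ref{thm wide} cannot be replaced by the requirement that $m$ be large.

\begin{lemma}\label{lemma arithmetic}
Let $n\geq k-1$ and $m\geq2k^2$. If the columns of $Y$ form a regular simplex for some optimal triple, then $m$ is divisible by whichever of $k-1$ and $k$ is odd. In particular, $m$ is not a power of two.
\end{lemma}

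\begin{thebibliography}{99}

\bibitem{Alcala} J.~Alcala, R.~Andreeva, V.~A. Kobzar, D.~G. Mixon, S.~Na, S.~Sule and Y.~Xie. Neural collapse in the orthoplex regime. arXiv:2603.20587, 2026.

\bibitem{AB} H.~Avron and C.~Boutsidis. Faster subset selection for matrices and applications. \emph{SIAM J. Matrix Anal. Appl.} 34, 2013.

\bibitem{EW} W.~E and S.~Wojtowytsch. On the emergence of simplex symmetry in the final and penultimate layers of neural network classifiers. arXiv:2012.05420, 2020.

\bibitem{Forster} J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. System Sci.} 65, 2002.

\bibitem{FKLMSS} J.~Forster, M.~Krause, S.~V. Lokam, R.~Mubarakzjanov, N.~Schmitt and H.~U. Simon. Relations between communication complexity, linear arrangements, and computational complexity. \emph{FSTTCS}, 2001.

\bibitem{GKT} C.~Garrod, J.~P. Keating and C.~Thrampoulidis. The implicit bias of depth: from neural collapse to softmax codes. arXiv:2605.23087, 2026.

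\bibitem{HL} W.~Hong and S.~Ling. Beyond unconstrained features: neural collapse for shallow neural networks with general data. arXiv:2409.01832, 2024.

\bibitem{JSWM} A.~Jacot, P.~S\'uken\'ik, Z.~Wang and M.~Mondelli. Wide neural networks trained with weight decay provably exhibit neural collapse. \emph{ICLR}, 2025.

\bibitem{Jiang} J.~Jiang, J.~Zhou, P.~Wang, Q.~Qu, D.~G. Mixon, C.~You and Z.~Zhu. Generalized neural collapse for a large number of classes. arXiv:2310.05351, 2023.

\bibitem{LS} J.~Lu and S.~Steinerberger. Neural collapse under cross-entropy loss. \emph{Appl. Comput. Harmon. Anal.} 59, 2022.

\bibitem{MPP} D.~G. Mixon, H.~Parshall and J.~Pi. Neural collapse with unconstrained features. arXiv:2011.11619, 2020.

\bibitem{PHD} V.~Papyan, X.~Y. Han and D.~L. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. \emph{Proc. Natl. Acad. Sci. USA} 117, 2020.

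\bibitem{Pinkus} A.~Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numerica} 8, 1999.

\bibitem{Plotkin} M.~Plotkin. Binary codes with specified minimum distance. \emph{IRE Trans. Inform. Theory} 6, 1960.

\bibitem{RZH} S.~Rosset, J.~Zhu and T.~Hastie. Margin maximizing loss functions. \emph{NIPS}, 2003.

\bibitem{Sherstov} A.~A. Sherstov. Halfspace matrices. \emph{Comput. Complexity} 17, 2008.

\bibitem{SLM} P.~S\'uken\'ik, C.~H. Lampert and M.~Mondelli. Neural collapse is globally optimal in deep regularized ResNets and transformers. arXiv:2505.15239, 2025.

\bibitem{SML} P.~S\'uken\'ik, M.~Mondelli and C.~H. Lampert. Neural collapse versus low-rank bias: is deep neural collapse really optimal? arXiv:2405.14468, 2024.

\bibitem{Viro} O.~Viro. Patchworking real algebraic varieties. arXiv:math/0611382, 2006.

\bibitem{WLLM} C.~Wei, J.~D. Lee, Q.~Liu and T.~Ma. Regularization matters: generalization and optimization of neural nets v.s.\ their induced kernel. \emph{NeurIPS}, 2019.

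\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Proofs from Section \ref{section preliminaries}}
We begin with the bounds on $E_{n,m}$, which show in particular that it is finite.

\begin{proof}[Proof of Lemma \ref{lemma basic}]
(1) A sign vector $\psi$ satisfies $|\Pi\psi|^2=k-(\psi\cdot\one)^2/k\leq\kappa$, with equality exactly if it is balanced. Let $\psi$ have independent entries with means $\phi_i$. The left hand side of the claim is then $\E|\Pi\psi|^2$.

(2) Let $Z=AY+b\one^T$, and let $z\in\R^k$ be its diagonal. By \eqref{eq margin}, $Z=\one(z-\one)^T+I-D$. Multiplying by $\Pi$ on both sides gives the first identity. The second follows by taking traces, since $U\Pi=U$ and $\tr D=0$. The last claim is the Cauchy--Schwarz inequality.

(3) Take $A=G^+U^T$ and $b=-\frac1kAY\one$. Then $Z=AU=\Pi$, so $D=0$, and $\|A\|_F^2=\tr G^+$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma sampling}]
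Let $u_1,\dots,u_m$ be independent copies of a bounded random vector $u\in\R^j$, $j\leq m$. Expanding the determinant gives $\E\det(u_1,\dots,u_j)^2=j!\det\E[uu^T]$. By the Cauchy--Binet formula,
\[
\E\det\sum_{\nu=1}^mu_\nu u_\nu^T=\frac{m!}{(m-j)!}\,\det\E[uu^T].
\]
Let the rows of $Y$ be independent copies of $\phi$, and express $G$ and $\Gamma$ in an orthonormal basis of $\one^\perp$. We apply the formula to $G$ and to its principal minors of order $k-2$, and find that
\[
\E\det G>0,\qquad\E\tr\adj G=\frac{\tr\Gamma^+}{m-k+2}\,\E\det G.
\]
Since $\tr\adj G\geq0$ always, some outcome satisfies $\det G>0$ and
\[
\tr G^+=\frac{\tr\adj G}{\det G}\leq\frac{\tr\Gamma^+}{m-k+2}.
\]
We conclude by Lemma \ref{lemma basic}(3).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma limit}]
{\bf Step 1. Existence.} On a sublevel set of $\Risk_\lambda$, the penalized parameters are bounded. Every class has positive mass, so all differences $b_j-b_i$ are bounded above. As $b\cdot\one=0$, the sublevel set is compact.

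{\bf Step 2. Upper bound.} Put $T=\log(1/\lambda)$. Let $(Y,A,b)$ be admissible and $0<\eps<1$. Approximate $Y$ by a matrix of the form \eqref{eq features} for which $D_{ji}\geq-\eps$. After an affine change of variables we may assume that $v_i\in B$, so some $g_\theta$ equals $v_i$ on $C_i$ for all $i$.

Keep these inner parameters fixed and use the last layer $\frac T{1-\eps}(A,b)$. All margins are at least $T$, so the cross-entropy is at most $k\lambda$. Letting $\lambda\to0$, then $\eps\to0$, and taking the infimum over admissible triples, we obtain
\begin{equation}\label{eq limsup}
\limsup_{\lambda\to0}\frac{\min\Risk_\lambda}{\lambda T^2}\leq E_{n,m}.
\end{equation}

{\bf Step 3. Passage to the limit.} By \eqref{eq limsup}, minimizers satisfy $\limsup\|A_\lambda/T\|_F^2\leq E_{n,m}$, and the loss at each data point is $O(\lambda T^2)$. The latter implies
\[
h_i(x)-h_j(x)\geq T-2\log T-O(1)\qquad\text{for }x\in C_i,\ j\neq i.
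\]
Since $f_\lambda$ is bounded, so is $b_\lambda/T$. For any cluster point and any selection, $Y$ lies in the closed set $\Y_{n,m}$, the constraints \eqref{eq margin} hold, and $\|A\|_F^2\leq E_{n,m}$.
\end{proof}

\subsection{Proofs from Section \ref{section wide}}

\begin{proof}[Proof of Lemma \ref{lemma design}]
{\bf Step 1. Reductions.} If $k$ is a power of four, let $\phi$ be a uniformly chosen non-constant row of $H_k$ and use Corollary \ref{cor Hadamard}. If $k\leq25$ and $n\geq5\sqrt k$, then $n\geq k$. We take $v_i=e_i$ and let $\phi$ be uniform on all balanced vectors.

For even $k\geq26$, we construct below, in dimension at most $\sqrt{22.5\,k}$, a random balanced sign vector with
\begin{equation}\label{eq correlation}
\E\,\phi_i\phi_{i'}=-\frac1{k-1}\qquad\text{for all }i\neq i'.
\end{equation}
This means that $\E[\phi\phi^T]=\frac k{k-1}\Pi$. For odd $k\geq27$, we use the construction for $k+1$ and delete one class. The remaining vector is balanced and satisfies $\E[\Pi\phi\phi^T\Pi]=\frac{k+1}k\Pi=\frac\kappa{k-1}\Pi$. The dimension is small enough, since $22.5\,(k+1)\leq25k$.

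{\bf Step 2. The points.} Let $k\geq26$ be even, and let $p$ be the power of two with $\sqrt{k/10}\leq p<2\sqrt{k/10}$. Then $p\geq2$ and $4p\leq k$. We can therefore write
\[
k=qp+r,\qquad q\geq2\text{ even},\qquad2p\leq r<4p,
\]
and $r$ is even. Place $qp$ \emph{ordinary} classes as in Lemma \ref{lemma arrangement} with $H=H_p$. Place the $r$ remaining \emph{special} classes at the unit vectors of $r$ additional coordinates. The dimension is
\[
p+q-1+r\leq5p+\frac kp\leq\sqrt{22.5\,k},
\]
as the convex function $5p+k/p$ takes this value at both ends of the range of $p$. The set $\N(v)$ contains every sign vector which has the form $(t_aH_{ji})_{a,i}$ on the ordinary classes, whatever its special entries are.

{\bf Step 3. The distribution.} Set
\[
\alpha=\frac{k-p}{p(k-1)},\qquad\alpha'=\frac{qr}{4(k-p)}.
\]
Both numbers lie in $(0,1)$, the second because $k-p\geq qp$ and $r<4p$. Choose $(j,t)$ as follows.
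\begin{itemize}
\item With probability $1-\alpha$, take $j$ uniform in $\{1,\dots,p-1\}$ and, independently, $t$ uniform in $\{\pm1\}^q$.
\item With probability $\alpha$, take $j=0$. Then take $t$ uniform among sign vectors with sum $2$ with probability $\alpha'$, and uniform among those with sum $0$ otherwise.
\end{itemize}
The ordinary entries sum to $0$ or $2p$. Choose the special entries uniformly among the sign vectors with the opposite sum. These exist because $r\geq2p$ is even. Thus $\phi\cdot\one=0$.

{\bf Step 4. Correlations.} Two ordinary classes in the same group have correlation
\[
\alpha-\frac{1-\alpha}{p-1}=-\frac1{k-1}.
\]
For $a\neq a'$, the product $t_at_{a'}$ has mean zero in the first case of Step 3. In the second case, $4\alpha'=q+q(q-1)\,\E\,t_at_{a'}$, so its mean is $-p/(k-p)$. Ordinary classes in different groups therefore have correlation $-\alpha p/(k-p)=-1/(k-1)$.

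The law of $\phi$ is invariant under permutations of the special classes, and $\sum_{i'}\E\,\phi_i\phi_{i'}=0$ for every class $i$. Applying this first to an ordinary and then to a special class gives \eqref{eq correlation} for the remaining pairs.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm wide}]
Lemmas \ref{lemma sampling} and \ref{lemma design} give
\begin{equation}\label{eq near Plotkin}
E_{n,m}\leq\frac{(k-1)^2}{\kappa\,(m-k+2)}=(1+\delta)\,\frac{k-1}c.
\end{equation}
Let $m_0$ be a common denominator of the probabilities in Lemma \ref{lemma design}. If $m_0$ divides $m$, we can use the values of $\phi$ as rows in their exact proportions. The resulting Gram matrix is $c\Pi$, so \eqref{eq near Plotkin} holds with $\delta=0$ by Lemma \ref{lemma basic}(3).

Now consider a limiting classifier and a selection. By Lemmas \ref{lemma limit} and \ref{lemma basic}, we have $\|A\|_F^2=E_{n,m}$ and $\|U\|_F^2\leq m\kappa=c(k-1)$, and
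\[
\|cA-U^T\|_F^2+\frac{2c}k\sum_{i,j}D_{ji}=c^2\|A\|_F^2-2c(k-1)+\|U\|_F^2\leq c(k-1)\delta.
\]
This proves the third estimate and shows that $\|D\|_F\leq\sum_{i,j}D_{ji}\leq k^2\delta$. The second estimate follows from
\[
G-c\Pi=-c\,\Pi D\Pi-\Pi(cA-U^T)U.
\]
Finally, take two selections which differ only by exchanging $x$ for $x'$. They share the matrix $A$, so
\[
\sqrt{1-1/k}\;|f(x)-f(x')|=\|U-U'\|_F\leq2\sqrt{c(k-1)\delta}.\qedhere
\]
\end{proof}

\subsection{Proofs from Section \ref{section narrow}}

\begin{proof}[Proof of Theorem \ref{thm narrow}]
Only finitely many $n$ are concerned. By Lemma \ref{lemma limit}, it suffices to fix $n$, to assume that optimal triples with $\sr(U_m)\to k-1$ exist along a sequence $m\to\infty$, and to deduce that $(n+1)^2\geq k-2$.

{\bf Step 1. Normalization.} By Lemma \ref{lemma basic} and \eqref{eq crude}, $\tr G_m/m$ is bounded above and away from zero. Along a subsequence, $G_m/m\to a\Pi$ with $0<a\leq\kappa/(k-1)$, and
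\begin{equation}\label{eq liminf}
\liminf m\,E_{n,m}\geq\frac{k-1}a.
\end{equation}
Fix $t_0$ with $\sigma(t_0)=0$. Replace $Y_m$ by a matrix of the form \eqref{eq features} at Frobenius distance at most $1$, for which the $v_i$ are distinct and no number $w_\nu\cdot v_i+\beta_\nu$ equals $t_0$. This does not change the limit of $G_m/m$.

{\bf Step 2. The value of $a$.} Since the $v_i$ are distinct, a median cut in a generic direction gives a balanced vector $\psi\in\N(v)$. Let $\phi$ equal $\psi$ with probability $\eps\in(0,1)$, and let it be a uniformly chosen row of $Y_m$ otherwise. Then $\Gamma=(1-\eps)G_m/m+\eps\,\Pi\psi\psi^T\Pi$. Lemma \ref{lemma sampling} and \eqref{eq liminf} yield
\[
\frac{k-1}a\leq\frac{k-2}{(1-\eps)a}+\frac1{(1-\eps)a+\eps\kappa}.
\]
The two sides agree at $\eps=0$. The derivative $\frac{k-1}a-\frac\kappa{a^2}$ of the right hand side at $0$ must therefore be non-negative. Hence $a=\kappa/(k-1)$ and $\|U_m\|_F^2=m\kappa-o(m)$.

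{\bf Step 3. The sign matrix.} Let $S_{\nu i}=\sign(w_\nu\cdot v_i+\beta_\nu-t_0)$. This is the sign pattern of a matrix of rank at most $n+1$. By monotonicity $S_{\nu i}(Y_m)_{\nu i}\geq0$, so Lemma \ref{lemma basic}(1) and Step 2 give
\[
\|S-Y_m\|_F^2\leq\sum_{\nu,i}\big(1-(Y_m)_{\nu i}^2\big)=o(m).
\]
Moreover,
\[
\|Y_m\|^2\leq\|U_m\|^2+\|Y_m(I-\Pi)\|_F^2\leq\|U_m\|^2+mk-\|U_m\|_F^2.
\]
It follows that
\[
\limsup\frac{\|S\|^2}m\leq\frac\kappa{k-1}+k-\kappa\leq\frac k{k-2},
\]
and Proposition \ref{prop Forster} implies $(n+1)^2\geq k-2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma robust}]
We may assume that $\Omega\neq\emptyset$. Then $r=\rank M\geq1$ and $\tau=\|K\|/\sqrt{mk}>0$. We write $\avg$ for the average over all pairs $(\nu,i)$.

{\bf Step 1. Choice of a factorization.} Write $\tau M_{\nu i}=a_\nu\cdot b_i$, where both families of vectors span $\R^r$. Consider the function
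\[
Q\mapsto\frac1m\sum_\nu\log\big(1+|Q^{-T}a_\nu|^2\big)+\frac1k\sum_i\log\big(1+|Qb_i|^2\big)
\]
on invertible $r\times r$ matrices. Both $Q$ and $Q^{-1}$ are bounded on its sublevel sets, so a minimizer exists. After changing the factorization, we may assume that it is $Q=I$. Set
\[
\eta_\nu=\frac{a_\nu}{\sqrt{1+|a_\nu|^2}},\qquad\xi_i=\frac{b_i}{\sqrt{1+|b_i|^2}}.
\]
Differentiating along $Q=e^{tX}$ for symmetric $X$ shows that
\[
\frac1m\sum_\nu\eta_\nu\eta_\nu^T=\frac1k\sum_i\xi_i\xi_i^T=:\Sigma.
\]

{\bf Step 2. A test matrix.} Let $s=\tr\Sigma$ and
\[
R_{\nu i}=\eta_\nu\cdot\xi_i=\tau M_{\nu i}\sqrt{(1-|\eta_\nu|^2)(1-|\xi_i|^2)}.
\]
We have $K_{\nu i}R_{\nu i}\geq0$ everywhere and $K_{\nu i}R_{\nu i}\geq|R_{\nu i}|$ on $\Omega$. Using the operator norm in each of the $r$ coordinates and then the Cauchy--Schwarz inequality, we find
\begin{equation}\label{eq test}
\avg\big(1_\Omega|R_{\nu i}|\big)\leq\frac1{mk}\sum_{\nu,i}K_{\nu i}\,\eta_\nu\cdot\xi_i\leq\frac{\|K\|}{mk}\sqrt{ms}\,\sqrt{ks}=\tau s.
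\end{equation}

{\bf Step 3. Conclusion.} Since $|R_{\nu i}|\leq1$ everywhere and $|R_{\nu i}|\leq\tau$ outside $\Omega$, \eqref{eq test} gives
\[
\frac{s^2}r\leq\tr(\Sigma^2)=\avg R_{\nu i}^2\leq\tau s+\tau^2.
\]
This implies $s\leq2r\tau$ if $s\geq\tau$, and the same bound is trivial otherwise. On $\Omega$ we have
\[
\frac{|R_{\nu i}|}\tau\geq\sqrt{(1-|\eta_\nu|^2)(1-|\xi_i|^2)}\geq1-|\eta_\nu|^2-|\xi_i|^2.
\]
Thus $1_\Omega\leq1_\Omega|R_{\nu i}|/\tau+|\eta_\nu|^2+|\xi_i|^2$ for all pairs. Averaging and using \eqref{eq test} once more, we obtain $|\Omega|/(mk)\leq3s\leq6r\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm tradeoff}]
The lower bound on $\gamma$ is Lemma \ref{lemma basic}(2). Since $\sr(U)=\gamma mk/\|U\|^2$, it remains to prove that
\begin{equation}\label{eq operator norm}
\|U\|\geq\frac{\gamma^2\sqrt{mk}}{192\,(n+1)}\qquad\text{for all }Y\in\Y_{n,m}.
\end{equation}
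By continuity we may assume that $\gamma>0$ and $Y_{\nu i}=\sigma(t_{\nu i})$ with $t_{\nu i}=w_\nu\cdot v_i+\beta_\nu$.

Let $\gamma_\nu=\frac1k\sum_iU_{\nu i}^2$ and $I_\nu^\pm=\{i:\pm U_{\nu i}\geq\gamma/4\}$. The rows of $U$ sum to zero, $|Y_{\nu i}|\leq1$ and $|U_{\nu i}|\leq2$. For either sign, therefore,
\[
\gamma_\nu=\frac1k\sum_iU_{\nu i}Y_{\nu i}\leq\frac1k\sum_i|U_{\nu i}|=\frac2k\sum_i\max\{\pm U_{\nu i},0\}\leq\frac\gamma2+\frac{4\,|I_\nu^\pm|}k.
\]
The $\gamma_\nu$ have mean $\gamma$, so
\begin{equation}\label{eq count}
\frac1{mk}\sum_\nu\min\big\{|I_\nu^+|,|I_\nu^-|\big\}\geq\frac\gamma8.
\end{equation}

We define $M$ row by row. If $I_\nu^+$ or $I_\nu^-$ is empty, the row is zero. Otherwise, use the intermediate value theorem to choose $t_\nu^0$ with $\sigma(t_\nu^0)=\frac1k\sum_iY_{\nu i}$, and set
\[
d_\nu^\pm=\min_{i\in I_\nu^\pm}|t_{\nu i}-t_\nu^0|>0,\qquad M_{\nu i}=\frac{t_{\nu i}-t_\nu^0}{\max\{d_\nu^+,d_\nu^-\}}.
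\]
Every row of $M$ is an affine function of $v_i$, so $\rank M\leq n+1$. Since $\sigma$ is monotone, $U_{\nu i}M_{\nu i}\geq0$. If $M_{\nu i}\geq1$, then $t_{\nu i}\geq t_{\nu i'}$ for some $i'\in I_\nu^+$, and hence $U_{\nu i}\geq\gamma/4$. In the same way, $M_{\nu i}\leq-1$ implies $U_{\nu i}\leq-\gamma/4$. Lemma \ref{lemma robust} thus applies with $K=4U/\gamma$.

In every row, $|M_{\nu i}|\geq1$ holds on all of $I_\nu^+$ or on all of $I_\nu^-$. By \eqref{eq count},
\[
\frac\gamma8\leq\frac{|\Omega|}{mk}\leq6(n+1)\,\frac{4\,\|U\|}{\gamma\sqrt{mk}},
\]
which is \eqref{eq operator norm}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma competitor}]
By Hoeffding's inequality and a union bound, there are $v_1,\dots,v_k\in\{\pm n^{-1/2}\}^n$ with
\[
|v_i\cdot v_{i'}|\leq\mu:=\sqrt{\frac{4\log k}n}\qquad\text{for }i\neq i'.
\]
As $n\geq16\log k$, we have $\mu\leq(n/\log k)^{-1/4}$ and thus $\mu^l\leq k^{-2}$ for $l\geq8L$. Note also that $L\geq1$.

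Let $w$ be a standard Gaussian vector and $\phi_i=\sign(w\cdot v_i)$. Two unit vectors at angle $\vartheta$ are separated with probability $\vartheta/\pi$, which gives the classical identity
\[
\E\,\phi_i\phi_{i'}=\frac2\pi\arcsin(v_i\cdot v_{i'})=\sum_{l\text{ odd}}\alpha_l\,(v_i\cdot v_{i'})^l,\qquad\alpha_{2j+1}=\frac2\pi\,\frac{\binom{2j}j}{4^j(2j+1)}.
\]
Here $\alpha_l\geq c_1l^{-3/2}$ for odd $l$ and a universal $c_1>0$. Each matrix $\big((v_i\cdot v_{i'})^l\big)_{i,i'}$ is positive semi-definite, being the Gram matrix of the tensors $v_i^{\otimes l}$. For $l\geq8L$, its eigenvalues are at least $1-1/k$ by Gershgorin's theorem.

Summing over these $l$ gives $\Gamma\geq c_2L^{-1/2}\,\Pi$ with a universal $c_2>0$. The claim follows from Lemma \ref{lemma sampling}, since $m-k+2\geq m/2$.
\end{proof}

\subsection{Proof from Section \ref{section caveats}}

\begin{proof}[Proof of Lemma \ref{lemma arithmetic}]
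For $n\geq k-1$ the $v_i$ can be affinely independent, so $\Y_{n,m}=[-1,1]^{m\times k}$. Let $(Y,A,b)$ be optimal with $G=c\Pi$, $c>0$. By Lemma \ref{lemma basic}(2), $E_{n,m}\geq(k-1)/c=\tr G^+$.

{\bf Step 1. Changing one entry.} Let $\phi$ be a row of $Y$ for which $u=\Pi\phi$ has the smallest norm. Then $|u|^2\leq(k-1)c/m$. Add $t\neq0$ to the entry $\phi_i$, staying within $[-1,1]$. This replaces $u$ by $u'=u+t\,\Pi e_i$.

On a plane in $\one^\perp$ which contains $u$ and $u'$, the matrix $u'u'^T-uu^T$ has trace $\tau=|u'|^2-|u|^2$ and determinant $-\Delta$, where
\[
0\leq\Delta=|u|^2|u'|^2-(u\cdot u')^2\leq t^2\,|\Pi e_i|^2|u|^2\leq\frac{t^2(k-1)^2c}{km}<\frac{t^2c}{2k}.
\]
Suppose that $\tau\geq t^2/k$. Then $c\tau>2\Delta$, so the new Gram matrix $G'$ has rank $k-1$ and
\[
\tr(G')^+-\tr G^+=\frac{2c+\tau}{c^2+c\tau-\Delta}-\frac2c<0.
\]
This contradicts Lemma \ref{lemma basic}(3). Hence $\tau<t^2/k$ for all such changes.

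{\bf Step 2. All rows are balanced.} If $|\phi_i|<1$ for some $i$, a small $t$ with $tu_i\geq0$ gives $\tau\geq t^2(1-1/k)\geq t^2/k$. If $\phi$ is a sign vector with $|\phi\cdot\one|\geq2$, flipping an entry of the majority sign gives $t^2=4$ and $\tau\geq4/k$. Step 1 excludes both cases, so $\phi$ is a balanced sign vector and $|u|^2=\kappa$. Since $|u|$ was minimal, Lemma \ref{lemma basic}(1) shows that every row is a balanced sign vector.

{\bf Step 3. Divisibility.} Now $c=m\kappa/(k-1)$, and any two columns of $Y$ differ in $|y_i-y_j|^2/4=c/2$ entries. This integer equals $m\cdot\frac{k/2}{k-1}$ for even $k$ and $m\cdot\frac{(k+1)/2}k$ for odd $k$. Both fractions are in lowest terms, which proves the claim.
\end{proof}

\end{document}
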